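# SHARING LUCK INSTEAD OF DRAWS: WHEN ENVIRONMENT NOISE CANCELS UP TO LOGARITHMS OF THE HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group-based policy gradients can compare rollouts that share environment randomness. Sharing is usually implemented by replaying stored draws. On a two-action task with horizon $H$, every replay scheme keyed by actions leaves unmatched noise of variance $\Omega(\sqrt H)$. We introduce the **urn cascade**, an online sampler for finitely many call types with finite response sets. It preserves the exact rollout law of every policy and does not know the policy, reward or horizon. When call counts have square-root fluctuations around a positive rate, its unmatched variance is $O(\log H)$. This covers every finite Markov decision process under every stationary policy with an irreducible state chain. The order is optimal: on the two-action task, every exact online sampler leaves variance $\Omega(\log H)$. We also treat diffusively scaled feedback control with Lipschitz dynamics, policies and rewards, bounded per-step scores, and action probabilities bounded below. There, $N$ rollouts in groups of size $G$ give raw leave-one-out gradient risk $O(G\log^4H/N)$. Independent collection has risk $\Omega(H/N)$ when reward and per-step score variances are bounded below.

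## 1 INTRODUCTION

GRPO (Shao et al., 2024) and RLOO (Ahmadian et al., 2024) learn from differences between the returns of several rollouts. In a stochastic environment, these differences contain luck as well as the effects of actions. Luck accumulates with the horizon, while the effect of a single action may be small.

Anonymous (2026) study groups that share an environment tape while each rollout keeps its original law. They derive the exact risk of the raw leave-one-out (raw-LOO) gradient for a given tape, and show that sharing can raise or lower it. Their retrieval protocol gives the same draw to calls with the same query and occurrence number. Their criterion evaluates such a protocol, but leaves the design question open. How much environment noise can sharing remove, and which sampler removes it?

Replay has a simple obstruction. Two rollouts of the same stochastic policy typically differ by about $\sqrt H$ in the number of calls to a tool. However the draws are aligned, the surplus draws have no partner.

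We show that this obstruction can be avoided. Centered sums of $n$ and $n+\sqrt n$ random bits can be coupled to within a constant by giving them the same quantile. The difficulty is that responses must be returned one at a time, to a policy that reacts to them, before the number of calls is known. The **urn cascade** handles this with a chain of urns of doubling sizes. Each urn is refilled from the next, and rollouts share only the quantiles of the refills. Their individual responses differ, but their running sums stay close.

The paper makes three contributions:

1. **Limits of sharing.** On a two-action task, action-keyed replay leaves variance $\Omega(\sqrt H)$, and every exact online sampler leaves $\Omega(\log H)$.
2. **One sampler that attains the limit.** For finitely many call types with finite response sets, the cascade is exact for all policies. At steady positive call rates, it leaves variance $O(\log t)$ at every time $t\ge2$.
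3. **Stability under feedback.** In the Lipschitz, diffusively scaled model of Assumption 1, entire trajectories agree to within $O(\log^2H/\sqrt H)$. For Lipschitz rewards and bounded per-step scores, raw-LOO risk is then polylogarithmic in $H$.

## 2 Related Work

**Common random numbers.** Glasserman & Yao (1992) give conditions under which shared inputs and inversion reduce variance. PEGASUS fixes simulator inputs across policies (Ng & Jordan, 2000). The common reaction path method assigns a stream to each event type (Rathinam et al., 2010). The coupling of Anderson (2012) bounds the variance of a difference linearly in the parameter perturbation. For agents, Anonymous (2026) and Sakib (2026) use occurrence-based keys and give conditions for a reduction in gradient variance. These works share individual draws or event streams. The cascade shares quantiles of sums.

**Strong approximation.** Dyadic conditional quantile coupling is due to Komlós, Major & Tusnády (1975), and it is the main idea we borrow. Their construction compares sums with equal numbers of terms and builds a block before revealing it. Kurtz (1978) combines it with random time changes. We compare sums at equal *times*, with different numbers of terms chosen adaptively. Our refill rule resembles order-up-to rules for serial inventories (Clark & Scarf, 1960). Rotor walks also keep response counts close to a target (Holroyd & Propp, 2010), but they do not preserve the trajectory law.

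**Luck and gradient variance.** Zinkevich et al. (2006) remove luck from returns using a value function, and Mao et al. (2019) learn input-dependent baselines. Munos (2006) shows that score-function variance can diverge as the time step shrinks. The cascade changes only the sampler and fits no value function.

## 3 Environment Sharing: Replay and Its Limits

### 3.1 Setting

A *harness* is a rule $o_t=\mathcal E(h_{t-1},a_t,C)$, where $h_{t-1}$ is the rollout's history. The tape $C$ is independent of the policy's random numbers and of its parameter $\theta$. A harness is *exact* if each rollout has the law prescribed by the environment. Group members share $C$ and use independent policy randomness.

Let $R$ be the return, $s=\sum_t\nabla_\theta\log\pi_\theta(a_t\mid h_{t-1})$ the score, and $g=\mathbb E[sR]$. Action sets are finite and policy supports do not depend on $\theta$, so $\mathbb E[s\mid C]=0$. Put $m_C=\mathbb E[R\mid C]$, $g_C=\mathbb E[sR\mid C]$, and

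$$\beta_C=\mathbb E|g_C-g|^2,\qquad v_C=\mathbb E\operatorname{tr}\operatorname{Cov}(s(R-m_C)\mid C),$$
$$u_C=\mathbb E\big[\mathbb E(|s|^2\mid C)\operatorname{Var}(R\mid C)+|g_C|^2\big].$$

Raw LOO averages $s_i(R_i-\bar R_{-i})$ over $N$ rollouts in independent groups of size $G\ge2$. For bounded returns, Theorem 2 of Anonymous (2026) shows that it is unbiased, with mean-squared error

$$\mathcal R_C=\frac{G\beta_C+v_C+u_C/(G-1)}{N}.\tag{1}$$

Independent collection has risk $\mathcal R_0$, given by (1) with nothing conditioned on.

We write $\|\cdot\|_p$ for the $L^p$ norm. Positive constants $c,K$ may change between lines and never depend on $H,t,G,N$.

### 3.2 Which noise survives sharing?

In the *two-action task*, the policy calls a tool at each of $H$ steps with probability $e^\theta/(1+e^\theta)$, and otherwise skips. We take $\theta=0$. Each call returns an independent fair sign. Let $n$ be the number of calls and $L$ the sum of the signs. The return is $R=n/H+L/\sqrt H$, so $g=1/4$. The unmatched variance is

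$$V=\mathbb E\operatorname{Var}(L\mid C).$$

Without sharing, the whole variance $H/2$ is unmatched.

An *action-keyed replay* harness stores independent signs at addresses. Each call reads an address computed from the actions so far, and a rollout never reads an address twice. Step numbers, occurrence counts and hashes of action prefixes are examples.

**Theorem 1** (Two barriers)**.** *In the two-action task, for all sufficiently large $H$:*

*(a) every action-keyed replay harness has $V\ge c\sqrt H$;*

*(b) every exact harness has $V\ge c\log H$.*

*Proof sketch.* Part (a) counts unpartnered draws. For (b), each halving of the remaining time changes the expected number of remaining calls by about its square root. Accommodating that change costs a constant amount of variance (Appendix A.1).

Part (b) allows a harness designed for this policy, reward and horizon. Sharing only part of the tape cannot decrease $V$.

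## 4 THE URN CASCADE: FROM MATCHED DRAWS TO MATCHED SUMS

### 4.1 Construction and exact marginals

Suppose that the history and action select one of finitely many *call types*, such as a tool or a state–action pair. Each type has a fixed, finitely supported response law. List its possible responses and ask in order: is it the first, is it the second, and so on until the response is determined.

Each question is a *key*. It requires a Bernoulli answer with a fixed parameter $q\in(0,1)$, which we call a *card*. A key is called at most once per step. For any function $\psi$ of the response, telescoping conditional means gives

$$\psi-\mathbb E\psi=\sum_{k\text{ called}}b_k\,(\text{card}_k-q_k),\tag{2}$$

with deterministic coefficients $b_k$. It therefore suffices to describe one key. Different keys use independent tapes.

A *dyadic interval of level $j\ge0$* is a set $I=\{(i-1)2^j+1,\dots,i2^j\}$ with $i\ge1$. Its last step is $t_I$, and $n_I$ is the number of calls to the key during $I$. We add one formal *initial interval* at each level, with $|I|=2^j$ and $t_I=0$. The tape holds an independent standard normal $Z_I$ for each interval. Let $\Phi$ be the standard normal distribution function.

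Each rollout runs its own copy of the following procedure.

1. **Fill.** Urn $j$ starts with $2^{j+2}$ cards. Its number of ones is the $\Phi(Z_I)$-quantile of $\mathrm{Bin}(2^{j+2},q)$, where $I$ is the initial interval of level $j$.
2. **Withdraw.** At step $t$, process the intervals with $t_I=t$ in increasing order of level. For $I$ of level $j$, remove $n_I$ cards from urn $j$. The number of ones removed is the $\Phi(Z_I)$-quantile of the corresponding hypergeometric law.
3. **Deliver.** If $j=0$, the removed card, if any, answers the call. Otherwise the removed cards refill urn $j-1$.

Urn $j$ is full at the start of every interval of level $j+1$. Its size just before withdrawal $I$ therefore satisfies $3|I|\le M_I\le4|I|$, so it never runs out. By time $t$, a key has used $O(\log 2t)$ counters and fewer than $2t$ withdrawals.

**Proposition 1** (Exactness)**.** *For every history-dependent policy, each card is Bernoulli$(q)$ given the rollout's past. Hence the cascade is exact.*

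The proof is in Appendix A.2.

### 4.2 Steady call rates

Let $L(t)$ be the sum of $\text{card}-q$ over the key's calls up to step $t$.

**Theorem 2** (Logarithmic unmatched variance)**.** *For each $\mu\in(0,1]$ there is a process $\Gamma_\mu$, determined by the key's tape, with the following property. Let $p\ge2$ and $t\ge1$. Suppose that a rollout satisfies*

$$\big\|n_I-\mu|I|\big\|_p\le K_0\sqrt{|I|}\quad\text{for all dyadic }I\subseteq\{1,\dots,t\}.\tag{3}$$

*Then, with $K$ depending only on $p,q,\mu,K_0$,*

$$\|L(t)-\Gamma_\mu(t)\|_p\le K\sqrt{\log 2t}.$$

*Proof sketch.* The cards dealt are exactly those missing from the urns, so only the current errors in $O(\log 2t)$ urns matter. Each withdrawal adds an error of constant size, and refilling flushes out old errors. Errors at distant levels are nearly orthogonal (Appendices A.3–A.5).

Condition (3) allows calls to depend on earlier responses and requires no Markov structure. In the two-action task it gives $V\le K\log H$, matching Theorem 1(b).

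**Corollary 1** (Finite decision processes)**.** *Take a finite Markov decision process with finitely supported rewards, and use state–action pairs as call types. Let $\pi$ be a stationary policy with an irreducible state chain and average-reward advantage $A^\pi$. Put $R=\sum_{t\le H}r_t$ and $\mathsf A=\sum_{t\le H}A^\pi(x_t,a_t)$. Under the cascade, for every $p\ge2$,*

$$\|R-m_C-\mathsf A\|_p\le K\sqrt{\log 2H}.$$

*Under every exact harness, $\|R-m_C\|_2\ge\|\mathsf A\|_2-K$. The constants depend on the process, $\pi$ and $p$.*

Return differences within a group thus equal differences of true advantage sums, up to $O(\sqrt{\log H})$. For each such policy, the same harness is within this additive error of the best possible within-group standard deviation.

### 4.3 When the policy reacts to accumulated noise

If a policy reacts to its accumulated luck, its call rates are random and (3) can fail. A mismatch in luck then changes the calls, which can enlarge the mismatch.

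**Assumption 1** (Diffusive feedback)**.** *The state starts at a fixed $X_0\in\mathbb R^d$ and evolves by*

$$X_t=X_{t-1}+\frac{f_t(X_{<t},a_t)}{H}+\frac{\xi_t}{\sqrt H},\qquad a_t\sim\pi_t(\cdot\mid X_{<t}),\quad \xi_t\sim\nu_{a_t}.$$

*There are finitely many actions, and each $\nu_a$ is a fixed, finitely supported law with mean zero. The functions $f_t$ are bounded. Both $f_t$ and $\pi_t$ are Lipschitz in the path $X_{<t}$ for the supremum norm, and $\pi_t\ge\pi_{\min}>0$. All bounds are uniform in $t$ and $H$.*

The call types are the actions, and an action may control both the drift and the noise law.

**Theorem 3** (Trajectory stability)**.** *Let $\pi,\pi'$ satisfy Assumption 1 in the same environment, with action probabilities differing by at most $\varepsilon\ge0$ on every path. Run them on the same cascade tape. For all $p\ge2$ and $H\ge2$,*

$$\Big\|\max_{t\le H}|X_t-X'_t|\Big\|_p\le K\Big(\varepsilon+\frac{\log^2H}{\sqrt H}\Big).$$

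*Here $K$ depends only on $p$ and the data in Assumption 1.*

*Proof sketch.* A state mismatch feeds back through level $j$ with strength $\sqrt{2^j/H}$, which is summable over levels. A pathwise Gronwall argument then applies, and its random factor has bounded moments (Appendix A.6).

The linear dependence on $\varepsilon$ also separates the cascade from replay. In the two-action task with call probabilities $1/2$ and $1/2+\varepsilon$, action-keyed replay has $\mathbb E(R-R')^2\ge\varepsilon$ (Appendix A.1). The cascade gives $O(\varepsilon^2+\log^4H/H)$.

## 5 Consequences for Gradient Risk

**Corollary 2** (Polylogarithmic raw-LOO risk)**.** *Under Assumption 1, let $R$ be uniformly Lipschitz in the state path for the supremum norm, and let the per-step scores be uniformly bounded. The cascade satisfies*

$$\mathcal R_C\le\frac{KG\log^4H}{N}.$$

*Suppose also that $\operatorname{Var}(R)$ and the conditional second moment of every per-step score are uniformly bounded below. Then $\mathcal R_0\ge cH/N$ for large $H$. In that case sharing lowers risk whenever $2\le G\le cH/\log^4H$.*

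For the two-action task, the optimal order is determined exactly. Appendix A.7 proves Corollary 2 and the risk bounds in Table 1.

Table 1: The two-action task at fixed group size and large $H$.

| Collection | Unmatched variance $V$ | $N\times$ raw-LOO risk |
|---|---|---|
| Independent | $H/2$ | $\Omega(H)$ |
| Any action-keyed replay | $\Omega(\sqrt H)$ | $\Omega(\sqrt H)$ |
| Urn cascade | $O(\log H)$ | $O(\log H)$ |
| Any exact harness | $\Omega(\log H)$ | $\Omega(\log H)$ |

## 6 Conclusion

Exact rollout laws permit much more cancellation than action-keyed replay achieves. At steady call rates, the urn cascade leaves logarithmic variance, and this order cannot be improved in general. Under Lipschitz diffusive feedback, it makes raw-LOO risk polylogarithmic in the horizon.

The constants depend on the number of keys and on their smallest call rates. The results therefore concern long rollouts with recurring call types, and give no useful guarantee when queries rarely repeat. We do not analyze normalized GRPO updates or report experiments. Under feedback, a gap remains between the risk bounds $\log H$ and $\log^4H$.

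## A PROOFS

### A.1 The two barriers

**Replay.** Take two rollouts on the same tape and condition on both action sequences. Then $L-L'$ has mean zero. Its variance is the size of the symmetric difference of the two address sets, which is at least $|n-n'|$. Hence

$$2V=\mathbb E(L-L')^2\ge\mathbb E|n-n'|\ge c\sqrt H.$$

If the call probabilities differ by $\varepsilon$, the same argument gives $\mathbb E(R-R')^2\ge\mathbb E|n-n'|/H\ge\varepsilon$.

**Arbitrary harnesses.** Let $\mathcal F_t=\sigma(C,a_{\le t})$ and $Y_t=\mathbb E[L\mid\mathcal F_t]$. The partial sum $L_t$ is $\mathcal F_t$-measurable, and $V=\mathbb E(Y_H-Y_0)^2$. Put $D_t=\mathbb E[(L-Y_t)^2\mid a_{\le t}]$, so that $D_t\ge0$ and $\mathbb ED_t\le V$.

For $u\le t$, let $n_{u,t}$ count the calls in $(u,t]$. Exactness gives $\mathbb E[(L-L_u)^2\mid a_{\le t}]=n_{u,t}+(H-t)/2$. By orthogonality,

$$\mathbb E[(Y_t-L_u)^2\mid a_{\le t}]=n_{u,t}+\frac{H-t}{2}-D_t.$$

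Actions after $u$ are independent of $\mathcal F_u$, so also

$$\mathbb E[(Y_u-L_u)^2\mid a_{\le t}]=\frac{H-u}{2}-D_u.$$

Subtracting,

$$n_{u,t}-\frac{t-u}{2}=D_t-D_u+\mathbb E\big[(Y_t-Y_u)(Y_t+Y_u-2L_u)\mid a_{\le t}\big].$$

Take $L^1$ norms and apply Cauchy–Schwarz:

$$c\sqrt{t-u}\le2V+2\sqrt{H-u}\,\|Y_t-Y_u\|_2.$$

We may assume $V\le\log H$. Choose $u=H-2^{j+1}$ and $t=H-2^j$ with $\sqrt H\le2^j\le H/2$. For large $H$, each such pair has $\|Y_t-Y_u\|_2\ge c$. These are at least $c\log H$ increments of a martingale over disjoint intervals. Thus $V\ge c\log H$. ∎

### A.2 Exactness and the card experiment

Consider a second experiment, run for all keys together. The urns hold labelled cards with independent hidden Bernoulli values. Each withdrawal moves a uniformly random subset of the required size, without looking at values. A value is revealed only when its card answers a call.

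In both experiments, the number of ones withdrawn is hypergeometric given everything earlier. In the cascade this holds because $Z_I$ is used only once. The rollout and the urn counts therefore have the same joint law in the two experiments.

In the card experiment, condition on the rollout's past and on all card movements. The unrevealed values remain independent, with their original laws. This is true initially. Actions and movements preserve it because they use only revealed values and independent randomness. Revealing one card also preserves it. Proposition 1 follows. ∎

Let $S_I$ be the sum of $\text{card}-q$ in the source urn just before withdrawal $I$. In the card experiment, $S_I$ is conditionally a centered binomial with at most $4|I|$ trials. Hence, for every policy,

$$\mathbb P\big(|S_I|>x\sqrt{|I|}\big)\le2e^{-x^2/2}.\tag{4}$$

### A.3 One withdrawal

Let $F_I$ be the sum of $\text{card}-q$ over the withdrawn cards. Define

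$$\lambda_I=n_I/M_I,\qquad \alpha_I=\sqrt{q(1-q)\,n_I(1-\lambda_I)}.$$

**Lemma 1.** *We have $F_I=\lambda_IS_I+\alpha_IZ_I+\rho_I$, where $\rho_I$ has mean zero given everything preceding the withdrawal, and*

$$|\rho_I|\le K\big(1+Z_I^2+S_I^2/|I|\big),\qquad |F_I-\lambda_IS_I|\le K\sqrt{|I|}\,(1+|Z_I|).$$

*For an initial interval $I$, the starting sum of its urn is also at most $K\sqrt{|I|}(1+|Z_I|)$ in absolute value.*

*Proof.* This is a quantile estimate of the Komlós–Major–Tusnády type. We derive it from two published facts, writing $\bar\Phi=1-\Phi$.

- A hypergeometric count in a sample of size $n$ has the law of a sum of $n$ independent Bernoulli variables, some possibly constant (Vatutin & Mikhailov, 1982).
- Let $W$ be a sum of independent centered variables bounded by one, with variance $\sigma^2$. For $1\le x\le c\sigma$, we have $|\log(\mathbb P(W>\sigma x)/\bar\Phi(x))|\le Kx^3/\sigma$, with absolute constants (Feller, 1943).

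Let $Q(z)$ be the $\Phi(z)$-quantile of such a $W$. We claim that

$$|Q(z)-\sigma z|\le K(1+z^2).\tag{5}$$

First let $\sigma$ be large and $2\le z\le c'\sigma$. Since $(\log\bar\Phi)'(x)\le-x$, moving from $z$ to $z\pm K'z^2/\sigma$ changes $\log\bar\Phi$ by at least $K'z^3/(2\sigma)$, provided $K'c'\le1/2$. Taking $K'$ large and then $c'$ small, Feller's estimate gives

$$\mathbb P(W>\sigma z+K'z^2)<\bar\Phi(z)<\mathbb P(W>\sigma z-K'z^2).$$

This proves (5) in that range. Applying it to $-W$ covers $-c'\sigma\le z\le-2$, and the Berry–Esseen bound covers $|z|\le2$. In all remaining cases $\sigma\le K(1+|z|)$. Bernstein's inequality and $\bar\Phi(|z|)\ge e^{-K(1+z^2)}$ then give $|Q(z)|\le K(1+z^2)$, which implies (5).

Apply (5) conditionally to $F_I-\lambda_IS_I$. Its variance is

$$\sigma^2=n_I\frac{M_I-n_I}{M_I-1}\hat q(1-\hat q),\qquad \hat q=q+S_I/M_I.$$

Thus $|\sigma-\alpha_I|\le K(1+|S_I|/\sqrt{|I|})$, which gives the bound on $\rho_I$. Both $F_I-\lambda_IS_I$ and $Z_I$ are conditionally centered, so $\rho_I$ is too. The remaining two bounds follow from Hoeffding's inequality and the same lower bound on $\bar\Phi$. ∎

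We will compare two systems of withdrawal sizes. Put $\Delta_I=|n_I-n'_I|+|M_I-M'_I|$. If either system withdraws at least $c|I|$, then

$$|\lambda_I-\lambda'_I|\le K\Delta_I/|I|,\qquad|\alpha_I-\alpha'_I|\le K\Delta_I/\sqrt{|I|}.\tag{6}$$

The second bound uses $|\alpha-\alpha'|=|\alpha^2-\alpha'^2|/(\alpha+\alpha')$. Note that $4|I|-M_I$ is either zero or the size of the preceding withdrawal at the same level.

### A.4 Refilling flushes out errors

The next lemma is deterministic. It allows real withdrawal sizes $0\le n_I\le|I|$ that are additive over the two halves of each interval. Give each urn a signed *mass*. Its starting mass is $\eta_I$, where $I$ is its initial interval. Withdrawal $I$ transfers $\lambda_I$ times the source urn's current mass, plus $\eta_I$.

**Lemma 2.** *Suppose that $n_I\ge\mu|I|$ for all dyadic $I\subseteq\{1,\dots,t\}$ of level at least $j_0$. At any moment of step $t$, the mass of urn $j\ge j_0$ is a linear combination of the $\eta_I$, over initial or processed intervals of level at least $j$. The coefficients depend only on the withdrawal sizes. The coefficient of $\eta_I$ has absolute value at most*

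$$K\,\frac{2^j}{|I|}\,e^{-c(t-t_I)/|I|},$$

*where $c,K$ depend only on $\mu$.*

*Proof.* By linearity, take a single $\eta_I=1$ at level $l$. Define the density of an urn as its mass divided by its size. Just after $I$, only urns $l$ and $l-1$ can have nonzero density, and its absolute value is at most $2^{-l}$.

A later withdrawal $J$ from urn $i+1$ leaves that urn's density unchanged. It replaces the density of urn $i$ by a convex combination of the two densities. For $i\ge j_0$, the weight on urn $i+1$ is $n_J/2^{i+2}\ge\mu/2$.

Run a particle backward in time from urn $j$. At each refill of its current urn, move it up one level with probability equal to this weight. The density of urn $j$ is at most $2^{-l}$ times the probability that the particle is still at level at most $l$ when it reaches $I$. In particular, the density is zero if $j>l$.

The particle stays at level $i$ for at most $2^{i+1}T_i$ steps, where the $T_i$ can be taken geometric with success probability $\mu/2$. Since $\sum_{i\le l}2^{i+1}\le2^{l+2}$, Jensen's inequality gives

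$$\mathbb E\exp\Big(c\,2^{-l}\sum_{i=j}^{l}2^{i+1}T_i\Big)\le K.$$

Markov's inequality bounds the required probability by $Ke^{-c(t-t_I)/2^l}$. Finally, multiply by the size of urn $j$, which is at most $2^{j+2}$. ∎

### A.5 Steady rates

**Proof of Theorem 2.** Define a reference system with the same starting sums and deterministic withdrawal sizes $\bar n_I=\mu|I|$. Its transfers are $\bar F_I=\bar\lambda_I\bar S_I+\bar\alpha_IZ_I$. Let $\Gamma_\mu(t)$ be its total output from urn zero.

By Lemma 1, $F_I-\bar F_I=\bar\lambda_I(S_I-\bar S_I)+\eta_I$, where

$$\eta_I=(\lambda_I-\bar\lambda_I)S_I+e_I,\qquad e_I=(\alpha_I-\bar\alpha_I)Z_I+\rho_I.$$

Both systems conserve mass. Thus $L(t)-\Gamma_\mu(t)$ is minus the sum of the current differences between their urns. Apply Lemma 2 with the reference sizes and $j_0=0$, and sum over urns:

$$L(t)-\Gamma_\mu(t)=\sum_{I\subseteq\{1,\dots,t\}}\kappa_I\eta_I,\qquad|\kappa_I|\le Ke^{-c(t-t_I)/|I|}.$$

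The $\kappa_I$ are deterministic, and $\sum|\kappa_I|\le K$ within each level.

The $e_I$ are martingale differences in processing order. Equations (3), (4), (6) and Lemma 1 give $\|e_I\|_p\le K$. By the Burkholder and Minkowski inequalities,

$$\Big\|\sum_I\kappa_Ie_I\Big\|_p^2\le K\sum_I\kappa_I^2\le K\log 2t.$$

It remains to bound $\sum_I\phi_IS_I$, where $\phi_I=\kappa_I(\lambda_I-\bar\lambda_I)$. By (3) and (6), $\|\phi_I\|_p\le K|\kappa_I|/\sqrt{|I|}$. This sum depends only on calls and urn counts, so we may evaluate its law in the card experiment. Let $U_I$ be the set of cards in the source urn just before withdrawal $I$. Then

$$\sum_I\phi_IS_I=\sum_{\text{cards }\gamma}(\text{value}_\gamma-q)\,W_\gamma,\qquad W_\gamma=\sum_{I:\,\gamma\in U_I}\phi_I.$$

Reveal values as cards are dealt, and reveal the remaining values after step $t$. Each $W_\gamma$ is known before the value of $\gamma$ is revealed, because a dealt card belongs to no later $U_I$. The sum is therefore a martingale transform in this order. Moreover,

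$$\sum_\gamma W_\gamma^2\le4\sum_{I,J}|\phi_I||\phi_J|\min(|I|,|J|).$$

The Burkholder, Minkowski and Cauchy–Schwarz inequalities give

$$\Big\|\sum_I\phi_IS_I\Big\|_p^2\le K\sum_{0\le j,l\le\log_2t}2^{-|j-l|/2}\le K\log 2t.$$

This completes the proof. ∎

**Proof of Corollary 1.** Let $\bar r$ and $h$ be the gain and bias function of $\pi$. Put $Q(x,a)=\mathbb E[r+h(x')\mid x,a]$, so that $A^\pi=Q-\bar r-h$. Then

$$R=H\bar r+h(x_1)-h(x_{H+1})+\mathsf A+\sum_t\xi_t,\qquad\xi_t=r_t+h(x_{t+1})-Q(x_t,a_t).$$

By (2), $\sum_t\xi_t$ is a fixed linear combination of the sums $L(H)$ of the keys.

Every key that is ever called has a positive stationary rate $\mu$. Apply the Poisson equation to its call indicator. This writes $n_I-\mu|I|$ as a sum of $|I|$ bounded martingale differences plus a bounded term, so (3) holds. Theorem 2 now places $R-\mathsf A$ within $K\sqrt{\log 2H}$ in $L^p$ of a function of $C$. Since $\mathbb E[\mathsf A\mid C]=0$, that function can be replaced by $m_C$ at the cost of a factor of two.

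For any exact harness, $\mathbb E[\mathsf A\mid C]=0$ still holds. Also, $\mathsf A$ and $\sum_t\xi_t$ are orthogonal martingales in the rollout's own filtration. Hence

$$\mathbb E[(R-m_C)\mathsf A]=\mathbb E[R\,\mathsf A]\ge\|\mathsf A\|_2^2-K\|\mathsf A\|_2.$$

Cauchy–Schwarz gives the lower bound. ∎

### A.6 Feedback

We prove Theorem 3. Throughout, intervals satisfy $|I|\le H$ and $t_I\le H$. Put

$$y_t=\varepsilon+\max_{u\le t}|X_u-X'_u|,\qquad\bar y_I=\frac1{|I|}\sum_{u\in I}y_{u-1},\qquad w_j=\sqrt{2^j/H}.$$

**A high-probability event.** Given a rollout's own history, a key belonging to action $a$ is called with probability $\pi_t(a\mid X_{<t})$ times a fixed positive number. By Azuma's inequality, (4) and a union bound, there is an event $\mathcal G$ of probability at least $1-H^{-p}$ on which the following hold for both rollouts and all keys:

- each $n_I$ is within $K\sqrt{|I|\log H}$ of the sum of its conditional call probabilities;
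- $|Z_I|+|S_I|/\sqrt{|I|}\le K\sqrt{\log H}$, and hence $|\rho_I|\le K\log H$;
- each partial sum of $f_t(X_{<t},a_t)$ is within $K\sqrt{H\log H}$ of the sum of its conditional means.

The paths always differ by at most $K\sqrt H$, so the complement of $\mathcal G$ contributes at most $K/\sqrt H$ in $L^p$. From now on we work on $\mathcal G$. Choose $j_0$ with $2^{j_0}$ a large enough multiple of $\log H$ that $n_I,n'_I\ge c|I|$ at all levels $j\ge j_0$.

**A closed inequality.** Lemma 1 gives $F_I-F'_I=\lambda_I(S_I-S'_I)+\eta_I$, with

$$\eta_I=(\lambda_I-\lambda'_I)S'_I+(\alpha_I-\alpha'_I)Z_I+\rho_I-\rho'_I.$$

The two call probabilities at step $u$ differ by at most $Ky_{u-1}$. Since $y$ is nondecreasing, $\Delta_I\le K\sqrt{|I|\log H}+K|I|\bar y_I$. Set $\zeta_I=|Z_I|+|S'_I|/\sqrt{|I|}$. At levels $j\ge j_0$, (6) yields

$$|\eta_I|\le K\log H+K\sqrt{|I|}\,\zeta_I\bar y_I.$$

The urns below $j_0$ hold at most $K\log H$ cards in total. Conservation and Lemma 2 therefore give

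$$|L(t)-L'(t)|\le K\log H+K\sum_{j\ge j_0}\ \max_{|I|=2^j,\ 1\le t_I\le t}|\eta_I|,$$

where an empty maximum is zero. Use (2) to pass from cards to responses, and add the drift. We obtain

$$y_t\le B+\frac KH\sum_{u\le t}y_{u-1}+K\sum_{\text{keys}}\sum_{j\ge j_0}w_j\max_{|I|=2^j,\ 1\le t_I\le t}\zeta_I\bar y_I,\tag{7}$$

with $B=\varepsilon+K\log^2H/\sqrt H$.

**Controlling the random coefficients.** The bound $\zeta_I\le K\sqrt{\log H}$ would lose a power of $H$ in Gronwall's inequality. We use the independence of the tape instead. For each interval of level $j$, including the initial one, define

$$z_I=\big(|Z_I|-w_j^{-1/2}\big)_+,\qquad\Lambda^2=\sum_{\text{keys}}\sum_Iz_I^2.$$

The Gaussian tail gives $\mathbb Ee^{z_I^2/4}\le1+2e^{-1/(2w_j)}$. Level $j$ has at most $2w_j^{-2}$ intervals, and the numbers $w_j\le1$ form a geometric sequence. By independence,

$$\mathbb Ee^{\Lambda^2/4}\le K.\tag{8}$$

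Now apply Lemma 2 to the primed urn sums themselves. The inputs are the starting sums and the terms $F'_J-\lambda'_JS'_J$, which Lemma 1 bounds by $K\sqrt{|J|}(1+|Z_J|)$. For $I$ of level $j\ge j_0$,

$$\zeta_I\le K\sum_{|J|\ge|I|,\ t_J\le t_I}\sqrt{|I|/|J|}\;e^{-c(t_I-t_J)/|J|}\,(1+|Z_J|).$$

The block of this kernel from level $l$ to level $j$ has row sums at most $K2^{(j-l)/2}$ and column sums at most $K2^{(l-j)/2}$. By Schur's test, its $\ell^2$ operator norm is at most $K$. There are at most $1+2\log_2(1/w_j)$ levels $l\ge j$. Substituting $|Z_J|\le w_l^{-1/2}+z_J$ gives

$$\zeta_I\le Kw_j^{-1/2}+\tilde z_I,\qquad\sum_{|I|=2^j}\tilde z_I^2\le K\big(1+\log(1/w_j)\big)\Lambda^2,\tag{9}$$

where $\tilde z\ge0$ is the image of $z$ under the kernel.

**Gronwall's inequality.** Fix a small $\delta>0$. Call a level *fine* if $w_j\le\delta$ and *coarse* otherwise. At a fine level, (9) and $\tilde z\le1+\tilde z^2$ give, for $t_I\le t$,

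$$w_j\zeta_I\bar y_I\le K\sqrt{w_j}\,y_t+w_j\tilde z_I^2\bar y_I.$$

The first terms contribute at most $K\sqrt\delta\,y_t$ to (7). For small $\delta$ this is at most $y_t/2$, and we move it to the left side. Replace each remaining maximum by a sum and expand $\bar y_I$. The result is

$$y_t\le2B+\sum_{u\le t}\omega_uy_{u-1},$$

with nonnegative weights $\omega_u$ that do not depend on $t$. Summing over all keys, their total satisfies

$$\sum_u\omega_u\le K+K\sum_{I\text{ coarse}}w_j\zeta_I+K\sum_{I\text{ fine}}w_j\tilde z_I^2\le K_\delta(1+\Lambda)+K\sqrt\delta\,\Lambda^2.$$

Here we used (9) and the fact that there are at most $K\delta^{-2}$ coarse intervals. The last $K$ does not depend on $\delta$. The discrete Gronwall inequality gives

$$y_H\le2B\exp\big(K_\delta(1+\Lambda)+K\sqrt\delta\,\Lambda^2\big).$$

Choose $\delta$ so that also $pK\sqrt\delta\le1/8$. By (8), the exponential has bounded $L^p$ norm. ∎

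### A.7 Gradient risk

**Proof of Corollary 2.** Apply Theorem 3 with $\varepsilon=0$ to two group members. By Jensen's inequality,

$$\|R-m_C\|_4\le\|R-R'\|_4\le K\log^2H/\sqrt H.$$

Given $C$, the score is a sum of $H$ bounded martingale differences. Thus $\mathbb E[|s|^2\mid C]\le KH$ and $\|s\|_4\le K\sqrt H$. It follows that

$$\beta_C+|g|^2+v_C=\mathbb E\big[|s|^2(R-m_C)^2\big]\le K\log^4H,\qquad u_C\le K\log^4H.$$

Equation (1) gives the upper bound.

Under the additional assumptions, $\mathbb E[|s|^2\mid C]\ge cH$ and $\operatorname{Var}(m_C)=\operatorname{Var}(R)-o(1)$. Therefore

$$\sqrt{v_0+|g|^2}=\|s(R-\mathbb ER)\|_2\ge\|s(m_C-\mathbb ER)\|_2-\|s(R-m_C)\|_2\ge c\sqrt H-K\log^2H.$$

The first equality uses exactness, since $(s,R)$ has the same law in both designs. As $|g|^2\le K\log^4H$, we obtain $\mathcal R_0\ge v_0/N\ge cH/N$ for large $H$. ∎

**The two-action task.** This task satisfies all the assumptions of Corollary 2, which gives the first row of Table 1. For the cascade, Theorem 2 with $p=4$ gives $\|R-m_C\|_4\le K\sqrt{\log H/H}$. The preceding calculation then yields $\mathcal R_C\le KG\log H/N$.

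For any exact harness, $n$ is independent of $C$ and $\mathbb E[s^2\mid C]=H/4$. The triangle inequality gives $\|R-m_C\|_2\ge(\sqrt V-\tfrac12)/\sqrt H$. Hence

$$\mathcal R_C\ge\frac{u_C}{N(G-1)}\ge\frac{(\sqrt V-\frac12)_+^2}{4N(G-1)}.$$

Theorem 1 supplies the two remaining rows. ∎
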